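# Converse oscillation conditions for diffusively coupled negative cyclic feedback oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of identical negative cyclic feedback oscillators with Hill repression, coupled by symmetric diffusion of one species, is known to oscillate when a gain ratio $R$ exceeds one. This test concerns only the linearization and does not exclude large oscillations for $R\le 1$. We prove two converses. First, every solution converges to the equilibrium if $R\le 1/26$. This holds for every loop length $M\ge3$, all reaction rates, every Hill coefficient $p\ge1$ and every such network. Second, if $p\ge p_0>1$ and the effective length of the loop exceeds a bound depending only on $p_0$, then the equilibrium is globally stable exactly when $R\le1$. For these long loops and $R$ slightly above one, we also justify the harmonic balance estimate of the collective period, with mean-square error bounds that do not depend on the network.

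## I. Introduction

Many biological rhythms are produced by cells that each contain a negative feedback loop and exchange a diffusing signal. Wang, Hori, Hara and Doyle [1] studied such networks for loops of any length with Hill repression. They proved that the network oscillates if $R=\gamma/K>1$. Here $\gamma$ is the logarithmic gain of the repression at the equilibrium, and the critical gain $K$ is determined by the degradation rates. They also estimated the collective period by harmonic balance.

The condition $R>1$ expresses instability of the equilibrium, and its converse is a global question. Already in a three-stage loop with non-Hill repression, a stable equilibrium can coexist with a periodic orbit, and coupling can create further oscillations [2]. The Poincaré–Bendixson theory of single loops [3] does not apply to networks.

Three classical criteria give global convergence.

- The small-gain criterion of Allwright [4] requires $\gamma\le1$, that is, $R\le1/K$.
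- The secant criterion [5], [6], extended to diffusive coupling by Jovanović, Arcak and Sontag [2], bounds the largest chord slope of the normalized repression by $\sec^M(\pi/M)\le8$. It therefore requires $R<8/K$.
- For a single loop, Voronov [7] reaches the gain $K$, but with the largest slope of the repression in place of $\gamma$.

The gain $K$ is unbounded when the degradation rates are unequal, and the largest slopes can exceed $\gamma$ by any factor. Hence these criteria, even taken together, do not give convergence on any fixed range $R\le c$. For scalar delay equations, near-sharp and sharp converses are available [8], [9], but they do not cover the networks considered here.

This paper extends [1] in three ways.

1. $R\le1/26$ implies global stability for all parameter values and all symmetric diffusive networks (Theorem 1). The condition of [1] is thus necessary up to an absolute factor.
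2. For $p\ge p_0>1$ and sufficiently long loops, with equal or unequal rates, $R>1$ is necessary and sufficient for oscillation on every such network (Theorem 2).
3. For the same long loops near the threshold, the period estimate of [1] holds with error bounds, without assuming synchrony (Theorem 3).

The proofs use multipliers in the manner of Popov and of Zames and Falb [10], and the Schwarzian derivative in the manner of [4], [11], [12]. The step that removes the dependence on the largest slope is an estimate on the square root of the repression signal.

## II. Model description and decomposition

### A. The model of interconnected oscillators

We use the dimensionless network of [1]:

$$
\begin{aligned}
\dot x_{1,i}&=f(x_{M,i})-b_1x_{1,i},\qquad f(x)=1/(1+x^p),\\
\dot x_{m,i}&=x_{m-1,i}-b_mx_{m,i},\qquad 2\le m\le M,\ m\ne k,\\
\dot x_{k,i}&=x_{k-1,i}-b_kx_{k,i}-\sum_{j\ne i}a_{i,j}(x_{k,i}-x_{k,j}).
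\end{aligned}\tag{1}
$$

Here $1\le i\le N$, $M\ge3$, $p\ge1$ and $b_m>0$. Initial states are nonnegative, and $N=1$ is allowed.

**Assumption 1.** The weights satisfy $a_{i,j}=a_{j,i}\ge0$, and the interaction graph is connected.

This assumption is in force throughout. Let $A$ be the Laplacian of the graph. As shown in [1], the equilibrium is unique. Its end product $x_0$ solves $f(x_0)=Bx_0$, where $B=\prod_m b_m$.

Let $\tau_m=1/b_m$ be the lifetimes, and define $\mu>0$, $K$, $\gamma$ and $R$ by

$$
\sum_{m=1}^M\arctan(\mu\tau_m)=\pi,\qquad K=\prod_{m=1}^M\sqrt{1+\mu^2\tau_m^2},\qquad \gamma=p(1-Bx_0),\qquad R=\frac{\gamma}{K}.
$$

This $R$ is the quantity in Theorem 1 of [1]. That theorem shows that for $R>1$ the equilibrium is unstable and almost every solution is bounded and fails to converge.

Divide each concentration by its equilibrium value, and put $X=x_M/x_0$ and $\vartheta=\gamma/p\in(0,1)$. The repression becomes

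$$
U(X)=\frac{1}{1-\vartheta+\vartheta X^p},\qquad U(1)=1,\qquad U'(X)=-\gamma X^{p-1}U^2.
$$

The normalized system depends only on $\tau_1,\dots,\tau_M$, $k$, $A$, $p$ and $\gamma$. Varying $R$ will mean varying $\gamma$ with the other data fixed. This corresponds to changing a synthesis rate.

### B. Decomposition into averaging operators

The function $U$ is positive and bounded, and the linear part of (1) is stable and preserves positivity. Hence (1) has a compact global attractor $\mathcal A$, on which all concentrations are positive.

Write $D=d/dt$ and $(S_sg)(t)=g(t-s)$. An *averaging operator* is a probability mixture of the operators $e^{-aA}S_s$ with $a,s\ge0$. Each $e^{-aA}$ is a symmetric stochastic matrix. Averaging operators therefore commute and preserve constants and positivity.

Set $A_k=A$ and $A_m=0$ for $m\ne k$. Stage $m$ acts as the averaging operator

$$
G_m=\big(1+\tau_m(D+A_m)\big)^{-1}=\int_0^\infty e^{-t}\,e^{-t\tau_mA_m}S_{t\tau_m}\,dt .
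$$

By variation of constants, every trajectory in $\mathcal A$ satisfies

$$
X=H\,U(X),\qquad H=G_1G_2\cdots G_M. \tag{2}
$$

Products and nonlinear functions of signals are always taken cell by cell. We write $H_\upsilon(s)$ for the transfer function obtained by replacing $D$ by $s$ and $A$ by an eigenvalue $\upsilon\ge0$.

Given an invariant probability measure on $\mathcal A$, let $\langle g\rangle$ be the mean of a signal $g$ over this measure and over the $N$ cells. Put $\|g\|_r=\langle|g|^r\rangle^{1/r}$. Every limit of long-time averages along a solution is such a mean. We use three standard facts.

- Averaging operators preserve the mean, and $\langle Dg\rangle=0$.
- An averaging operator $Q$ defines a pair of random points (state and cell), each with the stationary law. If $g$ and $g^-$ are the values of a signal at the first and second point, then $Qg$ is the conditional expectation of $g^-$ given the first point. We write $\mathbb E$ for the joint expectation.
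- The shifts form a unitary group commuting with $A$. So each real signal $g$ has a spectral measure $\varsigma_g(d\omega,d\upsilon)$. If $Q$ has transfer function $Q_\upsilon(s)$, then
$$
\langle g\,Qg\rangle=\int\operatorname{Re}Q_\upsilon(\mathrm j\omega)\,d\varsigma_g,\qquad \|Qg\|_2^2=\int|Q_\upsilon(\mathrm j\omega)|^2\,d\varsigma_g .
$$

## III. Oscillation condition

### A. A converse for all loops

We begin with two preparatory lemmas.

**Lemma 1.** (a) If $R<1$, the equilibrium is exponentially stable. If $R=1$, the only eigenvalues outside the open left half plane are a simple pair $\pm\mathrm j\mu$. This pair belongs to the synchronous mode and crosses the axis with positive speed as $R$ increases.

(b) Suppose that the equilibrium is asymptotically stable and that $X=1$ almost surely for every invariant measure. Then the equilibrium is globally asymptotically stable.

*Proof.* (a) The eigenvalues are the roots of the polynomials $1/H_\upsilon(s)+\gamma$, which are stable for $\gamma=0$. A root $\mathrm j\omega$ with $\omega\ge0$ requires a phase lag of at least $\pi$, and hence $\omega\ge\mu$. Then $|H_\upsilon(\mathrm j\omega)|\le1/K$, with equality only for $\omega=\mu$ and $\upsilon=0$. At that root,

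$$
\frac{ds}{d\gamma}=\Big(K\sum_m\frac{\tau_m}{1+\mathrm j\mu\tau_m}\Big)^{-1},
$$

which has positive real part.

(b) Every $\omega$-limit set carries an invariant measure, and $X\equiv1$ forces all other species to their equilibrium values. So every $\omega$-limit set contains the asymptotically stable equilibrium and therefore equals it. ∎

Put $y=p(X-1)$. Then (2) reads $y=H\Phi(y)$, where

$$
\Phi(y)=p(U-1)=-\frac{\gamma E(y)}{1+\gamma E(y)/p},\qquad E(y)=(1+y/p)^p-1 .
$$

The map $\Phi$ is decreasing. It is smooth in $(y,1/p,\gamma)$ on $1+y/p>0$, including at $1/p=0$. Its Schwarzian derivative is

$$
\frac{\Phi'''}{\Phi'}-\frac32\Big(\frac{\Phi''}{\Phi'}\Big)^2=-\frac{1-p^{-2}}{2(1+y/p)^2}. \tag{3}
$$

Part (a) of the next lemma is Allwright's argument [4], applied to the network.

**Lemma 2.** (a) If $\gamma\le1$, then $y=0$ on $\mathcal A$.

(b) For every $p_0>1$ and $\varepsilon>0$ there is $\gamma_0>1$, depending only on $p_0$ and $\varepsilon$, such that $|y|\le\varepsilon$ on $\mathcal A$ whenever $p\ge p_0$ and $\gamma\le\gamma_0$.

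*Proof.* Let $y_-\le0\le y_+$ be the extreme values of $y$ on $\mathcal A$. Since $H$ is an averaging operator,

$$
y_+\le\Phi(y_-),\qquad y_-\ge\Phi(y_+). \tag{4}
$$

(a) If one of $y_\pm$ vanishes, then (4) shows that both do. Otherwise $\Psi=\Phi\circ\Phi$ satisfies $\Psi(y_+)\ge y_+$ and $\Psi(y_-)\le y_-$. By the mean value theorem, $(\Psi')^{-1/2}\le1$ at a point on each side of $0$.

By (3) and the chain rule for Schwarzian derivatives, $(\Psi')^{-1/2}$ is convex, and strictly convex if $p>1$. Its value at $0$ is $1/\gamma\ge1$, and this value exceeds $1$ if $p=1$. This is a contradiction.

(b) Otherwise, by (a), there is a sequence of systems with $\gamma\downarrow1$ and $\max|y_\pm|>\varepsilon$. We have $y_+\le\gamma/(1-\gamma/p)$ and $y_-\ge\Phi(y_+)$. So along a subsequence $1/p$ converges in $[0,1/p_0]$, and $y_\pm$ converge to points in the domain of the limiting map. The limits satisfy (4) with $\gamma=1$. The argument of (a) shows that both vanish, a contradiction. ∎

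**Theorem 1.** The equilibrium of (1) is globally asymptotically stable if

$$
\gamma\le1\qquad\text{or}\qquad 12\gamma+14<K. \tag{5}
$$

In particular, it is globally asymptotically stable whenever $R\le1/26$.

*Proof.* If $R\le1/26$ and $\gamma>1$, then $K\ge26\gamma>12\gamma+14$. So the second statement follows from the first.

Since $K>1$, either condition in (5) gives $R<1$. The case $\gamma\le1$ follows from Lemmas 1 and 2. We therefore assume $\gamma>1$, so that $p>1$, and $12\gamma+14<K$. By Lemma 1, it suffices to fix an invariant measure and show that $X=1$.

The factors in (2) commute, so we relabel them to have $\tau_1\ge\tau_2\ge\dots\ge\tau_M$. The coupled stage may now have any index. Put

$$
T=\sum_{m\ge3}\tau_m,\qquad \Lambda=\tau_1/T,\qquad \Gamma=2\gamma+1 .
$$

*Step I – A bound on the critical gain.* We show that

$$
K\le2\Lambda+6. \tag{6}
$$

Write $\prod_m(1+\tau_ms)=\sum_j e_js^j$. By the proof of Lemma 1, this polynomial remains Hurwitz after adding any constant in $[0,K)$. The second Routh–Hurwitz inequality for the reversed polynomial then gives $1+K\le e_1e_2/e_3$.

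We have $3e_3=\sum_{i<j}\tau_i\tau_j(e_1-\tau_i-\tau_j)\ge Te_2$. Hence $K\le3e_1/T-1\le6\Lambda+2$, which proves (6) when $\Lambda\le1$.

Now let $\Lambda\ge1$. Let $\hat e_1=\tau_2+T$ and $\hat e_2$ be the first two elementary symmetric functions of $\tau_2,\dots,\tau_M$. Then

$$
e_2=\tau_1\hat e_1+\hat e_2,\qquad e_3\ge\tau_1\hat e_2,\qquad 2\hat e_2\ge T\hat e_1,\qquad \hat e_2\ge\tau_2T .
$$

With $t=\max(\tau_2,T)\in[T,\tau_1]$, the last two inequalities give $\hat e_1/\hat e_2\le1/t+1/T$. Therefore

$$
1+K\le(\tau_1+t+T)\Big(\frac1{\tau_1}+\frac1t+\frac1T\Big).
$$

The right side is convex in $t$ and equals $5+2\Lambda+2/\Lambda$ at both endpoints. This proves (6). Together with (5), it gives

$$
\Lambda-1>3\Gamma. \tag{7}
$$

*Step II – An affine change of variables.* For $\lambda\ne0$, put $w=1+\lambda(U-1)$ and $\xi=1+\lambda(X-1)$. Then $\xi=Hw$ and $w=F(\xi)$, where $F$ is strictly decreasing, $F(1)=1$ and $F'(\xi)=U'(X)$.

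We choose $\lambda$ and $\alpha\in[0,1]$ so that, with $\nu(w)=\max(1,w^\alpha)$,

$$
w>0,\qquad (1+\alpha)|F'(\xi)|\le\Gamma\,w\,\nu(w),\qquad \xi\,\nu(w)\le1\ \text{ whenever }\xi\le1. \tag{8}
$$

If $\vartheta\ge1/2$, take $\lambda=1$ and $\alpha=1/p$. Since $\vartheta X^pU\le1$,

$$
|U'|=pU(\vartheta X^pU)^{1-1/p}(\vartheta U)^{1/p}\le pU^{1+1/p}.
$$

Moreover $(1+\alpha)p=p+1\le\Gamma$, and $U\le X^{-p}$ for $X\le1$. So (8) holds.

If $\vartheta<1/2$, take $\lambda=-(1-1/p)(1-\vartheta)/\vartheta$ and $\alpha=0$. The arithmetic–geometric mean inequality gives

$$
w=\frac1p+\Big(1-\frac1p\Big)X^pU\ge(X^pU)^{1-1/p}.
$$

Since $U\le2$ and $2^{1/p}\le1+1/p$,

$$
|U'|=\gamma(X^pU)^{1-1/p}U^{1+1/p}\le2\gamma(1+1/p)\,w=(2\gamma+2\vartheta)\,w\le\Gamma w .
$$

So (8) holds again. In both cases $\xi=Hw>0$.

*Step III – A lower bound from monotonicity.* For an averaging operator $Q$, define

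$$
h(Q)=\mathbb E\big(\sqrt w-\sqrt{w^-}\big)^2=2\big\langle\sqrt w\,(1-Q)\sqrt w\big\rangle .
$$

Let $J=(1+T(D+A_1))^{-1}$ and $\eta(\xi)=\int_1^{F(\xi)}\nu(r)\,dr$. We claim that

$$
\big\langle\eta(\xi)\,(J\xi-\xi)\big\rangle\ge h(J)/\Gamma. \tag{9}
$$

Take the pair of random points defined by $J$. Since $\xi$ and $\xi^-$ have the same law, $\mathbb E\int_\xi^{\xi^-}\eta(z)\,dz=0$. Hence the left side of (9) equals

$$
\mathbb E\int_\xi^{\xi^-}\big(\eta(\xi)-\eta(z)\big)\,dz .
$$

Because $\eta$ is decreasing, the inner integral is the integral of $|\eta(\xi)-\eta(z)|$ over the interval between $\xi$ and $\xi^-$. Substitute $r=F(z)$. Then

$$
|dz|\ge\frac{(1+\alpha)\,|dr|}{\Gamma\,r\,\nu(r)},\qquad |\eta(\xi)-\eta(z)|=\Big|\int_w^r\nu(t)\,dt\Big|\ge\frac{\nu(r)\,|r-w|}{1+\alpha}.
$$

The first inequality is (8). The second holds for $r\le w$ because $\nu$ is nondecreasing. For $r\ge w$ it holds because $\nu(t)\ge\nu(r)(t/r)^\alpha$ for $t\le r$, and the mean of $(t/r)^\alpha$ over $[w,r]$ is at least $1/(1+\alpha)$.

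The inner integral is therefore at least

$$
\frac1\Gamma\int_w^{w^-}\frac{r-w}{r}\,dr\ \ge\ \frac1\Gamma\int_w^{w^-}\frac{\sqrt r-\sqrt w}{\sqrt r}\,dr=\frac1\Gamma\big(\sqrt w-\sqrt{w^-}\big)^2 .
$$

This last step is the usual comparison of relative entropy with Hellinger distance. It proves (9).

*Step IV – The remaining stages.* Let $\psi=G_2\cdots G_Mw$. Let $\mathcal T=\prod_{m\ge3}(1+\tau_mD)^{-1}$, which contains no coupling. We claim that

$$
\big\langle(w-1)(J\psi-1)\big\rangle\ge-h(J\mathcal T). \tag{10}
$$

The operator $G_3\cdots G_M$ is a mixture of operators $e^{-aA}S_s$. Dropping the factors $e^{-aA}$ from this mixture gives $\mathcal T$. Since $h$ is affine in $Q$, it suffices to show, for fixed $a,s\ge0$, that

$$
\big\langle(w-1)(Qg-1)\big\rangle\ge-h(Q),\qquad\text{where } Q=JS_s,\quad g=e^{-aA}G_2w>0 .
$$

Because $\langle g\rangle=\langle w\rangle$, the left side equals $\mathbb E[wg^-]-2\langle w\rangle+1$. The inequality $wg^-\ge2\sqrt{ww^-}-w^-/g^-$ bounds this below by $-h(Q)+1-\langle w/g\rangle$.

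It remains to show that $\langle w/g\rangle\le1$, which is a form of Volterra's averaging principle. Put $\tilde w=e^{-aA/2}w$ and $\tilde g=G_2\tilde w$, so that $g=e^{-aA/2}\tilde g$. Jensen's inequality gives $1/g\le e^{-aA/2}(1/\tilde g)$. By the symmetry of $A$,

$$
\Big\langle\frac wg\Big\rangle\le\Big\langle\frac{\tilde w}{\tilde g}\Big\rangle=1+\tau_2\langle D\log\tilde g\rangle+\tau_2\Big\langle\frac{A_2\tilde g}{\tilde g}\Big\rangle\le1 .
$$

The last inequality uses $\langle D\log\tilde g\rangle=0$ and

$$
\sum_i\frac{(A\tilde g)_i}{\tilde g_i}=\frac12\sum_{i\ne j}a_{i,j}(\tilde g_i-\tilde g_j)\Big(\frac1{\tilde g_i}-\frac1{\tilde g_j}\Big)\le0 .
$$

This proves (10).

*Step V – Comparison in the frequency domain.* We claim that

$$
h(J\mathcal T)\le3h(J). \tag{11}
$$

The frequency response of $J$ is $1/(c+\mathrm jT\omega)$, where $c=1+T\upsilon$ if stage 1 is coupled and $c=1$ otherwise. That of $\mathcal T$ is $\mathbb Ee^{-\mathrm j\omega\sigma}$, where $\sigma$ is a sum of independent exponential variables with means $\tau_3,\dots,\tau_M$. Thus $\mathbb E\sigma=T$ and $\mathbb E\sigma^2\le2T^2$.

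Identifying operators with their frequency responses, we obtain

$$
\begin{aligned}
(c^2+T^2\omega^2)\operatorname{Re}(1-J\mathcal T)
&=c^2-c+T^2\omega^2+c\,\mathbb E(1-\cos\omega\sigma)+T\omega\,\mathbb E\sin\omega\sigma\\
&\le c^2-c+3T^2\omega^2+2(c-1)\\
&\le3(c^2-c+T^2\omega^2)\\
&=3(c^2+T^2\omega^2)\operatorname{Re}(1-J).
\end{aligned}
$$

Here we used $\mathbb E(1-\cos\omega\sigma)\le\min(2,T^2\omega^2)$. Dividing by $c^2+T^2\omega^2$ and integrating against the spectral measure of $\sqrt w$ gives (11).

*Step VI – Conclusion.* From $\xi=G_1\psi$ we get $\xi-J\xi=TJ(D+A_1)\xi=\Lambda^{-1}J(\psi-\xi)$. Equivalently,

$$
(\Lambda-1)(J\xi-\xi)+(J\psi-\xi)=0. \tag{12}
$$

We have $\eta\ge w-1$ and $\xi\eta\le w-1$. For $\xi\ge1$ this holds because $\eta=w-1\le0$. For $\xi\le1$ it follows from $w-1\le\eta\le\nu(w)(w-1)$ and (8). Since $J\psi>0$, we conclude that

$$
\eta\,(J\psi-\xi)\ge(w-1)(J\psi-1).
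$$

Multiply (12) by $\eta$, take the mean, and apply (9)–(11):

$$
0\ge\Big(\frac{\Lambda-1}{\Gamma}-3\Big)h(J).
$$

By (7), $h(J)=0$. Since $\operatorname{Re}(1-J)>0$ for $\omega\ne0$, the signal $w$ is almost surely constant in time. The measure is then carried by equilibria, and the equilibrium is unique. Hence $X=1$. ∎

### B. An exact condition for long loops

We call $n=\sum_m\tau_m/\max_m\tau_m$ the *effective length* of the loop. For equal degradation rates, $n=M$. If $n>2$, then

$$
K\le\sec^n(\pi/n). \tag{13}
$$

To see this, put $\theta_m=\arctan(\mu\tau_m)$. These angles sum to $\pi$, and concavity of $\arctan$ gives $\theta_m\le\pi/n$. Now (13) follows because $K=\prod_m\sec\theta_m$ and $\theta^{-1}\log\sec\theta$ is increasing. In particular, $K\to1$ as $n\to\infty$.

The next lemma describes the frequency response of $L=KH$ when $K$ is close to one. Put

$$
\ell=\sum_m\sin^2\theta_m,\qquad d=\sum_m\sin\theta_m\cos\theta_m,\qquad q=\ell/d .
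$$

From $K^{-2}=\prod_m(1-\sin^2\theta_m)$ we get $1-K^{-2}\le\ell\le2\log K$.

**Lemma 3.** Let $K\le1.02$, and scale time so that $\mu=1$. There is an absolute constant $C$ such that, for all $\omega,\upsilon\ge0$, the number $L=KH_\upsilon(\mathrm j\omega)$ satisfies

$$
|\cos(\pi\omega/2)|+\ell\min(1,|\omega-1|)\le C|1+L|, \tag{14}
$$

$$
1-|L|^2-2q\,\omega\operatorname{Im}L\ge-C\ell\,|1+L|^2. \tag{15}
$$

*Proof.* We have $\ell\le0.04$ and $\tau_m=\tan\theta_m\le1$. Hence $0\le\theta_m-\sin\theta_m\cos\theta_m\le\tau_m\sin^2\theta_m$, and so $3\le d\le\pi$.

The function $\Theta(\omega)=\sum_m\arctan(\tau_m\omega)$ is concave, with $\Theta(1)=\pi$ and $\Theta'(1)=d$. Define $\rho>0$, $\zeta$ and $\chi$ by

$$
\rho^2=\prod_m\big(1+(\omega^2-1)\sin^2\theta_m\big),\qquad \zeta=\frac{1+\mathrm j\tau_k\omega}{1+\tau_k\upsilon+\mathrm j\tau_k\omega}=|\zeta|e^{\mathrm j\chi}.
$$

Then $\rho^2\ge1+\ell(\omega^2-1)$, $|\zeta|\le1$ and $0\le\chi\le\arctan(\tau_k\omega)$. With $\delta=\omega-1$, we can write

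$$
L=-ae^{-\mathrm j\varphi},\qquad a=|\zeta|/\rho\le K,\qquad \varphi=\Theta-\pi-\chi\in[-\pi,\,d\delta].
$$

Put $r=|1+L|=|e^{\mathrm j\varphi}-a|$. Each of $|1-a|$, $|\sin\varphi|$ and $|\sin(\varphi/2)|$ is at most $r$. In particular, $|\varphi|\le\pi r$ whenever $|\varphi|\le\pi$.

*Proof of (14).* We may assume $r\le1/2$. If $\omega\le1$, then $3|\delta|\le|\varphi|\le\pi r$, which suffices.

If $\omega\ge1$, then $1-r\le a\le\min(|\zeta|,1/\rho)$. Hence

$$
\ell(\omega^2-1)\le\rho^2-1\le6r\le3 .
$$

This bounds the second term of (14). It also gives $\tau_m^2\omega^2\le(3+\ell)/(1-\ell)\le4$. Consequently

$$
1-r\le|\zeta|=\cos\chi-\frac{\sin\chi}{\tau_k\omega}\le1-\frac{\sin\chi}{2},
$$

so that $\chi\le\pi r$. For $1\le t\le\omega$ we have

$$
0\le\pi-\Theta'(t)\le\sum_m\tau_m^3t^2\le4\ell t .
$$

Integration gives $0\le\pi\omega-\Theta(\omega)\le2\ell(\omega^2-1)\le12r$. Thus $|\pi\delta-\varphi|\le16r$, and $|\cos(\pi\omega/2)|=|\sin(\pi\delta/2)|\le9r$.

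*Proof of (15).* Since $a\rho\le1$, the left side is at least

$$
a^2\ell(\omega^2-1)-2q\omega a\sin\varphi. \tag{16}
$$

If $\omega\ge3/2$, then $\omega^2-1\ge\omega^2/2$. Completing the square in $a\omega$ bounds (16) below by $-2q^2r^2/\ell\ge-\ell r^2$.

If $\omega\le3/2$, then $|\varphi|\le\pi r$, and (14) gives $|\delta|\le Cr$. Also $\ell(\omega^2-1)=2\omega\ell\delta-\ell\delta^2\ge2\omega q\varphi-\ell\delta^2$. So (16) is at least

$$
2q\omega a(a\varphi-\sin\varphi)-a^2\ell\delta^2 .
$$

Since $|a\varphi-\sin\varphi|\le r|\varphi|+\varphi^2$ and $q\le\ell/3$, this is at least $-C\ell r^2$. ∎

The following estimate yields both the exact threshold and the period bounds.

**Proposition 1.** For every $p_0>1$ there are constants $C$ and $K_0\in(1,1.02]$, with $K_0^2<p_0$, that depend only on $p_0$ and have the following property. If $p\ge p_0$, $K\le K_0$ and $R\le K_0$, then every invariant measure satisfies

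$$
\langle y^4\rangle+\|(1+L)y\|_2^2\le C\max(R-1,0)\,\langle y^2\rangle. \tag{17}
$$

*Proof.* By Lemma 2(a), we may assume $\gamma>1$. Then $1/K_0<R\le K_0$ and $1<\gamma\le K_0^2$. Scale time so that $\mu=1$.

Below, constants depend only on $p_0$. The symbol $o(1)$ denotes a quantity that tends to zero as $K_0\downarrow1$, uniformly over all admissible loops, networks and measures. By Lemma 2(b), $\sup_{\mathcal A}|y|=o(1)$.

Put $v=-\Phi(y)/K$, so that $y=-Lv$. Taylor's formula and (3) give

$$
v=R\big(y+c_2y^2+c_3y^3+O(y^4)\big),\qquad c_2^2-c_3=\frac{1-p^{-2}}{12},
$$

with $c_2$, $c_3$ and the remainder uniformly bounded. Since $(1+L)v=v-y$, it follows that

$$
\|(1+L)v\|_2^2\le C\mathcal N,\qquad \mathcal N=(R-1)^2\langle y^2\rangle+\langle y^4\rangle. \tag{18}
$$

*Step I – The quadratic balance.* Because $v$ is a function of $y$, we have Popov's identity $0=\langle v\,Dy\rangle=\int\omega\operatorname{Im}L\,d\varsigma_v$. Both sides of (15) are even in $\omega$. Integrating (15) against $\varsigma_v$ gives

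$$
\langle y^2-v^2\rangle\le C\ell\,\|(1+L)v\|_2^2\le o(1)\,\mathcal N. \tag{19}
$$

*Step II – The cubic balance.* Given a stationary random point, draw three conditionally independent points according to $H$. Let $v_1,v_2,v_3$ be the values of $v$ at these points. Put $\Delta=v_1-v_2$ and $\Sigma=v_1+v_2+v_3$. Since $Hv=-y/K$, expanding the product gives

$$
\langle y^3+K^3v^3\rangle=K^3\big\langle H(v^3)-(Hv)^3\big\rangle=\tfrac12K^3\,\mathbb E[\Delta^2\Sigma].
$$

Define $\tilde\Delta$ and $\tilde\Sigma$ in the same way from the values of $S_\pi v$ at the same points. By stationarity, $(\tilde\Delta,\tilde\Sigma)$ has the same law as $(\Delta,\Sigma)$. We use the identity

$$
\Delta^2\Sigma+\tilde\Delta^2\tilde\Sigma=(\Delta+\tilde\Delta)(\Delta-\tilde\Delta)\Sigma+\tilde\Delta^2(\Sigma+\tilde\Sigma).
$$

With Hölder's inequality, it gives

$$
|\mathbb E[\Delta^2\Sigma]|\le C\,\|v+S_\pi v\|_2\,(\mathbb E\Delta^4)^{1/4}\,\|v\|_4 .
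$$

By (14) and (18), $\|v+S_\pi v\|_2^2\le C\mathcal N$.

For the factor $\mathbb E\Delta^4$, apply the inequality $r^4\ge s^4+4s^3(r-s)+\frac13(r-s)^4$ with $r=v_1$ and $s=Hv$. The linear term has mean zero, so

$$
\mathbb E\Delta^4\le16\,\mathbb E(v_1-Hv)^4\le48\,\langle v^4-K^{-4}y^4\rangle=o(1)\langle y^4\rangle .
$$

The last equality holds because $v=(1+o(1))y$ pointwise. Combining these bounds,

$$
|\langle y^3+K^3v^3\rangle|\le o(1)\,\mathcal N. \tag{20}
$$

*Step III – Cancellation of the cubic term.* Put $\beta=2R^2c_2/(1+\gamma^3)$. Using $KR=\gamma$, we find pointwise that

$$
y^2-v^2+\beta(y^3+K^3v^3)=(1-R^2)y^2+\big(3\beta\gamma^3c_2-R^2(c_2^2+2c_3)\big)y^4+O(|y|^5).
$$

The coefficient of $y^4$ is $2(c_2^2-c_3)+o(1)=(1-p^{-2})/6+o(1)$. By (19) and (20), the mean of the left side is at most $o(1)\mathcal N$. Hence, for $K_0$ close enough to $1$,

$$
\frac{1-p_0^{-2}}{12}\,\langle y^4\rangle\le\big(R^2-1+(R-1)^2\big)\langle y^2\rangle=2R(R-1)\langle y^2\rangle .
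$$

If $R\le1$, then $y=0$ almost surely, and (17) holds. If $R>1$, then $\mathcal N\le C(R-1)\langle y^2\rangle$. In that case (17) follows from (18), because $(1+L)y=-L(1+L)v$ and $|L|\le K$. ∎

**Theorem 2.** Let $p\ge p_0>1$ and $K\le K_0$, where $K_0=K_0(p_0)$ is given by Proposition 1. Then the equilibrium of (1) is globally asymptotically stable if and only if $R\le1$. The hypothesis $K\le K_0$ holds whenever the effective length exceeds a bound that depends only on $p_0$.

*Proof.* The last sentence follows from (13). For $R>1$, the equilibrium is unstable by [1]. For $R\le1$, inequality (17) gives $y=0$ for every invariant measure. By Lemma 1, it remains only to prove local asymptotic stability at $R=1$.

Lemma 1(a) allows us to apply Hopf's theorem [13]. It gives a branch of periodic orbits, indexed by a small amplitude $\varepsilon>0$, along which

$$
R=1+R_2\varepsilon^2+O(\varepsilon^4),\qquad \text{period}=2\pi/\mu+O(\varepsilon^2). \tag{21}
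$$

On these orbits, $y$ is $\varepsilon$ times a nonzero sinusoid, up to $O(\varepsilon^2)$. Applying (17) to the time average over such an orbit shows that $R-1$ is at least a positive multiple of $\varepsilon^2$. Hence $R_2>0$.

The critical pair crosses the axis with positive speed, so $R_2>0$ means that the first Lyapunov coefficient is negative. All other eigenvalues are stable. The equilibrium is therefore asymptotically stable at $R=1$. ∎

### C. Biological insight

Since $\gamma<p$, Theorem 1 shows that a sustained rhythm requires $p>(K-14)/12$. This is a condition on cooperativity and on ratios of degradation rates alone. It cannot be bypassed by stronger synthesis, a large stimulus, or a different pattern of symmetric diffusion.

For the long loops of Theorem 2 there is no hysteresis across the threshold. Once $R$ is lowered to one, every rhythm dies out, whether or not the cells were synchronized.

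## IV. Oscillation period of long loops

### A. Justification of the harmonic balance estimate

The estimate $2\pi/\mu$ in [1] is derived by assuming synchrony and neglecting higher harmonics. For long loops near the threshold, neither simplification is needed.

**Theorem 3.** Let $p\ge p_0>1$ and $K\le K_0(p_0)$.

(a) If $1<R\le K_0$, then for every invariant measure the signal $y=p(x_M/x_0-1)$ satisfies

$$
\langle y^2\rangle\le C(R-1),\qquad \big\langle(y+S_{\pi/\mu}y)^2\big\rangle\le C(R-1)\langle y^2\rangle,
$$

$$
(K-1)^2\int\min\Big\{1,\Big(\frac{|\omega|}{\mu}-1\Big)^2\Big\}\,d\varsigma_y\le C(R-1)\langle y^2\rangle .
$$

The constant $C$ depends only on $p_0$.

(b) Fix $p$, the degradation rates and the network. There is $R_1>1$ such that, for $1<R<R_1$, the network has exactly one periodic orbit. This orbit is synchronized and orbitally stable. It attracts every solution outside the stable manifold of the equilibrium, which has codimension two. Its period is

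$$
T_{\rm collective}=\frac{2\pi}{\mu}\big(1+O(R-1)\big).
$$

*Proof.* (a) The first bound follows from (17) and $\langle y^2\rangle^2\le\langle y^4\rangle$. For the other two, square (14), integrate against $\varsigma_y$ and apply (17). Here we use $|1+e^{-\mathrm j\pi\omega/\mu}|=2|\cos(\pi\omega/(2\mu))|$ and $\ell\ge1-K^{-2}\ge K-1$.

(b) The proof of Theorem 2 shows that the Hopf bifurcation is nondegenerate and supercritical. By the center manifold reduction [13], there is a fixed neighborhood $\mathcal U$ of the equilibrium with the following property for $R$ slightly above one. It contains exactly one periodic orbit, which is orbitally stable, and every solution that stays in $\mathcal U$ tends to this orbit or to the equilibrium.

The synchronous subspace is invariant and contains the critical eigenvectors. The same bifurcation therefore occurs inside it, so the orbit is synchronized.

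At $R=1$ the global attractor is the equilibrium, by Theorem 2. Nearby parameter values have a common compact absorbing set, so the attractor is upper semicontinuous in $R$. It thus lies in $\mathcal U$ for $R$ close to one, and every solution eventually stays in $\mathcal U$.

For such $R>1$ the equilibrium is hyperbolic with exactly two unstable eigenvalues. Finally, the period formula follows from (21) and $R_2>0$. ∎

**Remark 1.** Part (b) applies to every connected network, however weak the coupling, although $R_1$ depends on the network. So the coupling inequality in Theorem 2 of [1] is not necessary for stable synchronized oscillation. As the coupling tends to zero, its right side tends to $BK$, whereas its left side exceeds $BKN/(N-1)$ whenever $R>1$.

### B. Biological insight

Part (a) covers unsynchronized and aperiodic behavior. It implies that $\|y-S_{2\pi/\mu}y\|_2\le C\sqrt{R-1}\,\|y\|_2$. Thus, for long loops near the threshold, every sustained activity approximately repeats after the time $2\pi/\mu$, in the mean-square sense. This time is fixed by the degradation rates, and the error bound does not grow with the number of cells.

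## V. Numerical illustration

For $M=3$, the critical gain is

$$
K=\frac{(\tau_1+\tau_2)(\tau_1+\tau_3)(\tau_2+\tau_3)}{\tau_1\tau_2\tau_3}.
$$

Table I evaluates the criteria from closed formulas. No simulation is involved.

**Table I.** Gains for which global stability is guaranteed on every network.

| Lifetimes | $K$ | Small gain [4] | Secant [2], at best | Theorem 1 |
|---|---|---|---|---|
| $(100,1,1)$ | $204.02$ | $\gamma\le1$ | $\gamma<8$ | $\gamma\le15.8$ |
| $(1000,1,1)$ | $2004.002$ | $\gamma\le1$ | $\gamma<8$ | $\gamma\le165.8$ |

In the first row, Theorem 1 excludes oscillation for every $p\le15$ and all synthesis rates. By contrast, the chord of $U$ between $X=0$ and $X=1$ has slope of modulus $\vartheta/(1-\vartheta)$, which is unbounded as synthesis increases. So the global slope conditions of [2] and [7] fail under strong synthesis.

The constants in Theorem 1 are not optimized. For $K\le26$ it gives only the small-gain condition, and the secant criterion can then be stronger.

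## VI. Conclusions

We studied whether the oscillation condition $R>1$ is necessary in symmetrically coupled networks of identical negative cyclic feedback oscillators with Hill repression. It is necessary up to the factor $26$ for all parameter values and all such networks. It is exactly necessary for sufficiently long loops with $p\ge p_0>1$, and for those loops the harmonic balance period is valid near the threshold.

Two questions are left open. The constant $K_0$ has not been computed, and we do not claim that Theorem 2 covers the nine-stage example of [1]. For general loops, the range $1/26<R\le1$ is not fully decided here.
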